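# Sharp smoothed complexity of outer approximation for canonical DC problems in fixed dimension n ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract** The paper bounds the number of oracle calls that outer approximation needs to certify approximate global optimality in a canonical DC problem. The two convex sets are compact, the first is not contained in the second, and no smoothness or regularity is assumed. The reverse convex constraint is perturbed by a random linear term of small size $\sigma$. In fixed dimension $n\ge4$, a certificate with tolerance $\delta\le\sigma$ is obtained after
$$O\big(\sigma^{-(n-1)/2}+\sigma^{-(n-2)/2}\log(\sigma/\delta)\big)$$
expected calls, and the expected error in the perturbed optimal value is $O(\delta/\sigma)$. The constants depend on $n$, on a geometric bound for the data and on the relative accuracy of the oracle. The result holds for a new variant which approximates both sets, and for the six algorithms of Bigi, Frangioni and Zhang when cuts are kept and the polar set is handled exactly. A matching lower bound holds for the size of polyhedral certificates.

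**Keywords** DC problems · Polar set · Cutting plane algorithms · Smoothed analysis · Linear convergence

## 1 Introduction

Many nonconvex programs can be brought to the canonical DC (CDC) form, in which a linear function is minimized over the difference of two convex sets. Outer approximation methods for this problem go back to Tuy [16,17].

Bigi, Frangioni and Zhang [2] placed these methods in one framework, built on the polar of the reverse constraining set and on an approximate oracle for the optimality condition. They proved that six algorithms converge under a regularity condition and stop finitely when the tolerance is positive. The final error is linear in the tolerance if a value function is Lipschitz. Stopping criteria were studied further in [3], a wider class of problems in [4], and non-regular instances in [18]. These are convergence results, and they leave open how many oracle calls are needed.

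The available rates for cutting plane methods in global DC optimization are polynomial in the inverse tolerance. Pirani and Ulus [14] give such a rate for polyhedral underestimators. Pirani [13] proves an $O(\delta^{-k/2})$ iteration bound for $C^2$ components, where $k$ is the dimension of the span of the Hessian ranges of the approximated component. Logarithmic bounds are known for branch and bound, but they require second order nondegeneracy of the minimizers [7,8].

Smoothed analysis [15] replaces such hypotheses by a small random perturbation of an arbitrary instance. The closest work of this kind that we know is by Kelner and Nikolova [9], who treat low-rank quasi-concave minimization over polytopes by counting vertices of projections. Local methods for smooth problems are treated in [6].

In this paper we determine the smoothed complexity of outer approximation for CDC problems with compact convex data in each fixed dimension $n\ge4$ (Theorems 1 and 2). The expected number of calls is logarithmic in the tolerance. Moreover, the coefficient of the logarithm is only $\sigma^{-(n-2)/2}$, although the boundaries to be approximated have dimension $n-1$. The reason is that the cuts made at high accuracy can be charged to one slice of the convex set, on which the objective is constant.

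The paper is organized as follows. Section 2 introduces the perturbed problem, and Sect. 3 the oracle and the error bound. Section 4 gives the algorithms and the main theorem, and reduces it to a packing estimate, which is proved in Sect. 5. Section 6 contains the lower bound, and the last section draws some conclusions.

## 2 The canonical DC problem and its perturbation

Let $n\ge3$ and let $B$ be the Euclidean unit ball of the space at hand. Scalar products are written by juxtaposition. For a convex body $K$ with $0\in\operatorname{int}K$, let $K^*$ be its polar and $p_K(x)=\max\{wx\mid w\in K^*\}$ its gauge. We consider
$$\text{(CDC)}\qquad\min\{dx\mid x\in\Omega\setminus\operatorname{int}C\}=\min\{dx\mid x\in\Omega,\ p_C(x)\ge1\},$$
where $\Omega,C\subseteq\mathbb R^n$ are convex bodies and $|d|=1$. We write $p=p_\Omega$ and $D(\gamma)=\{x\in\Omega\mid dx\le\gamma\}$, and call $dx$ the *height* of $x$. We assume that, for some $R\ge2$,
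$$R^{-1}B\subseteq\Omega\subseteq RB,\qquad R^{-1}B\subseteq C^*\subseteq RB,\tag{1}$$
$$p_C\le1-1/R\quad\text{on }D(1/R),\tag{2}$$
$$p_C(x^0)\ge1+1/R\quad\text{for some }x^0\in\Omega.\tag{3}$$

By compactness, such an $R$ exists whenever $0\in\operatorname{int}\Omega\cap\operatorname{int}C$, the objective is positive on the feasible set, and $\Omega\not\subseteq C$. The first two conditions are the normalization of [2]. The third is weaker than the regularity condition used there, namely that the optimal value equals $\inf\{dx\mid x\in\Omega\setminus C\}$.

The perturbation translates the polar set. For a small vector $\chi$, put $C_\chi^*=C^*+\chi$ and $p_\chi(x)=p_C(x)+\chi x$, and consider
$$(\mathrm{CDC}_\chi)\qquad\gamma_\chi=\min\{dx\mid x\in\Omega,\ p_\chi(x)\ge1\}.$$
Expectations refer to $\chi$ uniformly distributed in $\sigma B$.

Let $\varepsilon\in(0,1]$ be the relative accuracy of the oracle. The letter $c$ denotes positive constants that depend only on $n,R,\varepsilon$ and may change at each occurrence. We always assume
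$$0<\delta\le\sigma\le\sigma_0,\qquad\ell:=1+\log(\sigma/\delta),$$
where $\sigma_0$ is a small constant, chosen after all the others.

Put $s_0=1/R$, $x^1=x^0/(1+\frac1{2R})$ and $s_1=dx^1$. By (2) and (3), whenever $|\chi|\le c\sigma$ and $0\le t\le c\sigma$,
$$p_\chi<1-t\ \text{ on }D(s_0),\qquad p_\chi(x^1)>1+t.\tag{4}$$
In particular $s_0<\gamma_\chi<s_1$. Also $p_\chi\le1$ on $D(\gamma_\chi)$, since otherwise some point $x/p_\chi(x)$ would be feasible with a smaller value.

## 3 Approximate optimality conditions

We use the oracle of [2, (12)–(13)], with absolute tolerance $\varepsilon\delta$. It receives compact convex sets $S\supseteq D(\gamma)$ and $Q\supseteq C_\chi^*$. With $M=\max\{vz-1\mid z\in S,\ v\in Q\}$, it either certifies that $M\le\delta$, or returns $(z,v)\in S\times Q$ such that
$$\eta:=vz-1\ge\varepsilon M>\varepsilon\delta.\tag{5}$$
In the first case $p_\chi\le1+\delta$ on $S$. In the second case
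$$p_\chi\le1+\eta/\varepsilon\quad\text{on }S.\tag{6}$$
The quality of $\gamma$ is therefore governed by
$$\phi_\chi(t)=\sup\{\gamma\le R\mid p_\chi\le1+t\text{ on }D(\gamma)\}\ \ge\ \gamma_\chi.$$

**Lemma 1** *For every $t>0$, $\mathbb E[\phi_\chi(t)-\gamma_\chi]\le c\min\{1,t/\sigma\}$. For almost every $\chi\in\sigma B$, problem $(\mathrm{CDC}_\chi)$ is regular and $\phi_\chi(t)-\gamma_\chi=O(t)$ as $t\downarrow0$.*

*Proof* The difference is at most $R$, so let $t\le\sigma$. Feasible points have height greater than $1/R$. Hence $\tau\mapsto\gamma_{\chi-\tau d}$ is nondecreasing for $|\tau|\le c\sigma$. Moreover, a solution $x$ of $(\mathrm{CDC}_{\chi-Rtd})$ satisfies $p_\chi(x)\ge1+Rt\,dx>1+t$, so $\phi_\chi(t)\le\gamma_{\chi-Rtd}$.

For a nondecreasing $f$ with values in $[0,R]$, the integral of $f(\tau+Rt)-f(\tau)$ over any interval is at most $R^2t$. Integrating along the chords of $\sigma B$ parallel to $d$ gives the first claim. The second follows because monotone functions are differentiable almost everywhere and the points $x$ above satisfy $p_\chi(x)>1$. □

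## 4 Conditions and algorithms

### 4.1 The algorithms

The following method is a variant of Algorithm $C_2$ of [2]. It adds the cut $vx\le1$ at every call, and it improves the answer of the oracle by one linear maximization. If $S^1$ and $Q^1$ are polytopes, all sets passed to the oracle are polytopes.

**Algorithm 1**

0. Set $\gamma=+\infty$, $S=S^1\supseteq\Omega$ and $Q=Q^1\supseteq C^*_\chi$.
1. Call the oracle on $S\cap\{z\mid dz\le\gamma\}$ and $Q$. If it certifies $M\le\delta$, stop.
2. Otherwise it returns $(z,v)$. Replace $z$ by a maximizer of $vz$ over $S\cap\{z\mid dz\le\gamma\}$.
3. Set $x=z/p_\chi(z)$ and add to $Q$ the inequality $wx\le1$ in the variable $w$.
4. If $z\notin\Omega$, select $a\in\Omega^*$ with $az=p(z)$ and add to $S$ the inequality $ay\le1$ in the variable $y$.
5. If $x\in\Omega$, set $\gamma=\min\{\gamma,dx\}$. Go to 1.

Step 2 preserves (5) and (6), and all cuts are valid.

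We also consider the six algorithms $C_1,\dots,C_4,D_1,D_2$ of [2, Table 1], started with $Q^1=C_\chi^*$, keeping all cuts, and with the objective cut $dz\le\gamma$ included in $S$. The oracle problem is then the maximization of $p_\chi$ over $S$. We call these six algorithms and Algorithm 1 *admissible*. In every case $S^1$ and $Q^1$ are compact convex subsets of $2RB$.

**Theorem 1** *Let $n\ge3$, let (1)–(3) hold, and let $0<\delta\le\sigma\le\sigma_0$. For every $\chi\in\sigma B$, an admissible algorithm stops with a feasible value $\gamma$ of $(\mathrm{CDC}_\chi)$. However the oracle chooses its answers,*
$$\mathbb E[\text{number of calls}]\le c\Big(\sigma^{-(n-1)/2}+\big(\sigma^{-(n-2)/2}+\sigma^{-1}\big)\ell\Big),\qquad\mathbb E[\gamma-\gamma_\chi]\le c\,\delta/\sigma.$$
*For $n\ge4$ the first bound is at most $c\,(\sigma^{-(n-1)/2}+\sigma^{-(n-2)/2}\ell)$.*

The proof bounds both quantities by measurable functions of $\chi$ alone, so the oracle may be adversarial.

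### 4.2 Reduction to a packing problem

For $t>0$ define the set of nearly optimal boundary points
$$A_t(\chi)=\{y\in\operatorname{bd}\Omega\mid p_\chi(y)\ge1-t,\ \ p_\chi\le1+t\text{ on }D(dy)\}.$$
Given $\kappa\in(0,1]$, two points $y,\tilde y\in\operatorname{bd}\Omega$ are *$t$-separated* if, for some $a\in\Omega^*$, one of the numbers $t+1-ay$ and $t+1-a\tilde y$ is at least $e^\kappa$ times the other. Let $N_t(\chi)$ be the largest size of a pairwise $t$-separated subset of $A_t(\chi)$. The defining conditions are closed, so $N_t$ is measurable. Let $\mathcal T$ be the set of powers of two in $[\delta,T]$.

**Lemma 2** *There are constants $\kappa$ and $T$ such that every admissible algorithm makes at most*
$$W(\chi,\delta)=c\sum_{t\in\mathcal T}\Big(1+N_t(\chi)+\frac{\phi_\chi(t)-\gamma_\chi}{t}\Big)$$
*calls.*

*Proof* We first treat Algorithm 1. For a call that does not stop, let $z$ be the point obtained in Step 2, and put
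$$\eta=vz-1,\qquad\alpha=(p(z)-1)_+,\qquad\beta=(1-p_\chi(z))_+,\qquad\rho=\max\{\eta,\beta\}.$$
These numbers are at most $c$. Let $\kappa_0\le1/4$ be a small constant, fixed below. The call has

- type I if $\alpha\ge\kappa_0\rho$;
- type II if $\alpha<\kappa_0\rho$ and $p_\chi(z)\ge1+\eta/4$;
- type III otherwise.

Its *size* is $\alpha$ for type I and $\rho$ for the other types. Its *scale* $t$ is the least power of two not smaller than $c_0$ times the size, where $c_0$ is a large constant.

By (5), $t\in\mathcal T$ for a suitable $T$. By (6), $p_\chi\le1+t$ on $D(\gamma)$. If $p(z)\ge1$, then $y=z/p(z)$ satisfies $dy\le\gamma$ and $p_\chi(y)\ge(1-\beta)/(1+\alpha)$, so $y\in A_t(\chi)$. We now count the calls of a fixed scale $t$, using subscripts for the calls.

*Type I.* For two such calls $j<k$, the cut of Step 4 gives $a_jy_j=1$ and $a_jy_k\le1/(1+\alpha_k)\le1-t/c$. The points are $t$-separated for a small constant $\kappa$, so there are at most $N_t(\chi)$ calls.

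*Type II.* Here $\rho=\eta$ and $p(z)\le p_\chi(z)$. Hence $x\in\Omega$, and the new value is finite and at most $\gamma/(1+\eta/4)$. At most one such call has $\gamma=+\infty$. Each of the others starts from a value in $[\gamma_\chi,\phi_\chi(t)]$ and lowers it by at least $t/c$. Their number is at most $1+c(\phi_\chi(t)-\gamma_\chi)/t$.

*Type III.* By Step 2 and Lagrangian duality, there is $\nu\ge0$ such that $z$ maximizes the linear function $b=v-\nu d$ over $S$, and $dz=\gamma$ if $\nu>0$. Split the calls into four classes, according to whether $\nu>0$ and whether $\rho=\beta$.

Let $j<k$ be in one class. Step 3 gives $v_kz_j\le p_\chi(z_j)$, and therefore
$$v_k(z_k-z_j)\ge\eta_k+1-p_\chi(z_j)\ge\rho_k/2.$$
Indeed, the middle term is at least $\rho_j$ if $\rho=\beta$ in the class, and at least $\eta_k-\eta_j/4$ otherwise. If the multipliers are positive, then $dz_j=\gamma_j\ge\gamma_k=dz_k$. So in all classes
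$$b_k(z_k-z_j)\ge\rho_k/2.$$

Discard the first call of each class. For the remaining calls $b\ne0$, and $h_b:=\max\{by\mid y\in\Omega\}$ satisfies $0<|b|/R\le h_b\le bz\le vz\le c$. In particular $p(z)\ge1$, so $y\in A_t(\chi)$ and $|y-z|\le R\alpha\le R\kappa_0\rho$.

Choose $\kappa_0$ so small that $b_k(y_k-y_j)\ge\rho_k/4$. Then $a=b_k/h_{b_k}\in\Omega^*$ satisfies $1-ay_k\le\alpha_k\le ct$ and $a(y_k-y_j)\ge t/c$. The points are again $t$-separated for a small constant $\kappa$, and there are at most $4N_t(\chi)+4$ calls.

Now consider the six algorithms of [2]. They make the cut of Step 4 whenever $z\notin\Omega$, so type I is unchanged. Since $v\in C^*_\chi$, we have $p_\chi(z)\ge1+\eta$ and type III does not occur. Their test on $vx$ is always passed, because their points $x$ satisfy $p_\chi(x)\le1$.

At a call of type II, Algorithms $C_1$ and $C_2$ move to the height of $z/p_\chi(z)\in\Omega$. The other four move to $\min\{dy\mid y\in\Omega,\ wy\ge1\}$ for a point $w\in C_\chi^*$ with $wz\ge vz$. Since $z/(wz)\in\Omega$, this value is at most $\gamma/(1+\eta)$. The count for type II is therefore unchanged too. □

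## 5 Packing the nearly optimal points

This section proves the following estimate, with $\kappa$ and $T$ as in Lemma 2.

**Proposition 1** *The numbers $N_t(\chi)$ are finite, and*
$$\sum_{t\in\mathcal T}\mathbb E\,N_t(\chi)\le c\big(\sigma^{-(n-1)/2}+\sigma^{-(n-2)/2}\ell\big).$$

Three ideas are borrowed. Changing variables by the gradient of a logarithmic Laplace transform is due to Klartag [11]. The ellipsoids below are Dikin ellipsoids of this transform, whose self-concordance for convex bodies was proved by Bubeck and Eldan [5]. Counting boundary cells by pairing primal and polar volumes is standard in polytope approximation [1,12].

### 5.1 The logarithmic Laplace transform

Let $\Psi$ be a continuous convex function on a convex body $U\subseteq\mathbb R^q$, where $q\in\{n-1,n\}$. For $u\in\mathbb R^q$ and $x\in U$, define the *slack*
$$\operatorname{sl}(u,x)=\max_{\tilde x\in U}\big(u\tilde x-\Psi(\tilde x)\big)-\big(ux-\Psi(x)\big)\ge0,$$
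and put
$$V(u)=\int_Ue^{-\operatorname{sl}(u,x)}\,\mathrm dx,\qquad\Lambda(u)=\log\int_Ue^{ux-\Psi(x)}\,\mathrm dx,\qquad H=\nabla^2\Lambda.$$
Let $X$ have density $e^{-\operatorname{sl}(u,\cdot)}/V(u)$, and write $\mathbb E_u$ for its expectation. Then $\nabla\Lambda(u)$ is the mean of $X$, $H(u)\succ0$ is its covariance, and
$$u\nabla\Lambda(u)-\Lambda(u)=\mathbb E_u[\Psi(X)-\operatorname{sl}(u,X)]-\log V(u).\tag{7}$$
We use the pseudometric
$$\operatorname{dist}(u,\tilde u)=\max_{x\in U}\Big|\log\frac{1+\operatorname{sl}(\tilde u,x)}{1+\operatorname{sl}(u,x)}\Big|.$$
When $\Psi=0$ we attach the subscript $U$ to these objects. In particular $\operatorname{sl}_{\Omega^*}(u,a)=p(u)-au$, and $y,\tilde y$ are $t$-separated exactly when $\operatorname{dist}_{\Omega^*}(y/t,\tilde y/t)\ge\kappa$.

We need one fact about log-concave densities [10, Theorem 2]. There is $k_q>0$ such that every upper semicontinuous log-concave density $f$ on $\mathbb R^q$, with mean zero and identity covariance, satisfies $f(x)\le k_qe^{-|x|/k_q}$ for all $x$.

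**Lemma 3**

(i) *$V(u)\le c\sqrt{\det H(u)}$ and $\mathbb E_ue^{\operatorname{sl}(u,X)/2}\le2^q$.*

(ii) *For every $\kappa'\in(0,1]$ there is $\theta=\theta(q,\kappa')>0$ such that $(\tilde u-u)^\top H(u)(\tilde u-u)\le\theta^2$ implies $\operatorname{dist}(u,\tilde u)\le\kappa'$ and $H(\tilde u)\succeq H(u)/c$.*

(iii) *If $\Psi=0$ and $U\subseteq rB$, then $\int_{|u|\ge1/\tau}\det H(u)\,\mathrm du\le c\tau r^{q-1}$ for every $\tau>0$. The integral over $\mathbb R^q$ is at most $\operatorname{vol}U$.*

*Proof* Let $b=\nabla\Lambda(u)$ and $\hat x=H(u)^{-1/2}(x-b)$, and let $f$ be the density of $\hat X$.

(i) Chebyshev's inequality gives $\sqrt{\det H(u)}/V(u)=\max f\ge1/c$. If $\operatorname{sl}(u,x_0)=0$, convexity gives $\operatorname{sl}(u,(x+x_0)/2)\le\operatorname{sl}(u,x)/2$. Hence $\int_Ue^{-\operatorname{sl}(u,x)/2}\,\mathrm dx\le2^qV(u)$.

(ii) Since $e^{-\operatorname{sl}(u,x)}=f(\hat x)/\max f$, the cited bound gives $|\hat x|\le c(1+\operatorname{sl}(u,x))$. So $\zeta=\tilde u-u$ satisfies $|\zeta(x-b)|\le c\theta(1+\operatorname{sl}(u,x))$. Now
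$$\operatorname{sl}(\tilde u,x)-\operatorname{sl}(u,x)=\max_{\tilde x\in U}\big[\zeta(\tilde x-b)-\operatorname{sl}(u,\tilde x)\big]-\zeta(x-b).$$
If $c\theta\le1$, the maximum lies in $[-c\theta,c\theta]$. This gives the bound on the distance for small $\theta$.

Under the parameter $\tilde u$, the density of $\hat X$ is $f(\hat x)e^{\zeta(x-b)}/\mathbb E_ue^{\zeta(X-b)}$. The denominator is at least $1$ by Jensen's inequality, so for small $\theta$ this density is at most $k_qe^{-|\hat x|/(2k_q)}$. Its one-dimensional marginals thus have densities at most $c$, and hence variances at least $1/c$.

(iii) The map $\nabla\Lambda$ is injective, takes values in $U$ and has Jacobian $\det H$. The slack is affine in $x$, so (i) gives $\operatorname{sl}(u,b)\le c$. Hence $b$ is within $c/|u|$ of $\operatorname{bd}U$. The points of $U$ within $c\tau$ of its boundary have volume at most $c\tau r^{q-1}$. □

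By (ii), the integral of $\sqrt{\det H}$ over any half of such an ellipsoid is at least $\theta^q/c$. The same holds for a sum of two Hessians and the ellipsoid defined by that sum. Disjoint ellipsoids can therefore be counted by integration.

The next lemma handles monotone families. It is a discrete form of the first variation formula for the integral of a conjugate function.

**Lemma 4** *Let $F_0\ge\dots\ge F_K$ be $C^2$ functions on $\mathbb R^q$ with positive definite Hessians. For $k<K$, let $Y_k$ be a measurable set and $\Delta_k$ a measurable function with $0\le\Delta_k\le\min\{1,F_k-F_{k+1}\}$. Suppose that on $Y_k$ we have $|\nabla F_k|\le r$, and that $u\nabla F_k(u)-F_k(u)$ lies in an interval of length $A$ which does not depend on $k$. Then*
$$\sum_{k<K}\int_{Y_k}\Delta_k\det\nabla^2F_k\,\mathrm du\le(A+1)\operatorname{vol}(rB).$$

*Proof* Substitute $b=\nabla F_k(u)$ in each integral. For fixed $b\in rB$, consider the indices $k$ for which $b=\nabla F_k(u_k)$ with $u_k\in Y_k$. The conjugates $F_k^*(b)$ are nondecreasing in $k$. For the indices considered, $F_k^*(b)=bu_k-F_k(u_k)$, and so $\Delta_k(u_k)\le F_{k+1}^*(b)-F_k^*(b)$. The terms other than the last one therefore sum to at most $A$, and the last one is at most $1$. □

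### 5.2 Cells and slices

Apply Lemma 3(ii) to $\Omega^*$ with $\kappa'=\kappa/12$. The ellipsoids centred at $y/t$, for pairwise $t$-separated points $y$, are disjoint. Taking $a=0$ in the definition of the distance shows that on them $1+p(u)$ is within a factor $e^{\kappa'}$ of $1+1/t$.

For $t\le1/2$ this gives $e^{-2\kappa'}\le t\,p(u)\le e^{2\kappa'}$. So the ellipsoids lie in the shell
$$\Gamma_t=\{u\mid1/(2t)\le p(u)\le2/t\},$$
and $\int_{\Gamma_t}\det H_{\Omega^*}\le ct$ by Lemma 3(iii). For $1/2<t\le T$ they lie in $cB$. In both cases the Cauchy–Schwarz inequality yields the familiar packing bound
$$N_t(\chi)\le c\,(t^{-n}\cdot t)^{1/2}=c\,t^{-(n-1)/2}.\tag{8}$$
The scales $t>\sigma$ thus contribute at most $c\sigma^{-(n-1)/2}$ to Proposition 1. From now on $t\le\sigma$.

Since $dx^0>1/R$, a linear change of coordinates of bounded distortion gives $dx=x_n$ and $x^0=(0,\dots,0,h)$. It preserves the numbers $N_t$. After enlarging $R$ and $\sigma$ by constant factors, we may therefore bound the expectation for
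$$\chi=(\xi,-\lambda),\qquad\xi\text{ uniform in }\sigma B\subseteq\mathbb R^m,\qquad\lambda\text{ uniform in }[-\sigma,\sigma],$$
where $m=n-1$ and $\xi,\lambda$ are independent. This costs a constant factor. We write $y=(y',y_n)$, and $s_0,s_1$ refer to the new $R$. Lemmas 5 and 6 hold for $|\lambda|\le c\sigma$.

For $s\in[s_0,s_1]$, define
$$K_s=\{x\in\mathbb R^m\mid((h-s)x,s)\in\Omega\},\qquad g_s(\xi)=\max\Big\{\frac{p_C(y)+\xi y'-1}{y_n}\ \Big|\ y\in\Omega,\ s_0\le y_n\le s\Big\}.$$
Since $x^0\in\Omega$, the sets $K_s$ increase with $s$. Since $0\in\Omega$, the sets $\frac{h-s}{s}K_s$ decrease. Moreover $h-s_1\ge1/c$ and $c^{-1}B\subseteq K_s\subseteq cB$. A point $y$ of height $s$ belongs to $\operatorname{bd}\Omega$ exactly when $y'/(h-s)\in\operatorname{bd}K_s$.

The function $g$ is continuous, nondecreasing in $s$, and convex and $c$-Lipschitz in $\xi$. The quotient that defines it equals $\lambda+(p_\chi(y)-1)/y_n$. Together with (4), this gives, for $0\le\tau\le c\sigma$,
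$$p_\chi\le1+\tau\text{ on }D(s)\ \Rightarrow\ g_s(\xi)\le\lambda+R\tau,\qquad g_s(\xi)\le\lambda+\tau\ \Rightarrow\ p_\chi\le1+R\tau\text{ on }D(s).\tag{9}$$
Likewise, if $y\in\Omega$ has height $s$ and $p_\chi(y)\ge1-\tau$, then
$$g_s(\tilde\xi)\ge\lambda-R\tau+y'(\tilde\xi-\xi)/s\qquad\text{for all }\tilde\xi.\tag{10}$$
By (4), the points of $A_\tau(\chi)$ have heights in $(s_0,s_1)$.

The next lemma shows that a nearly optimal point can be moved upwards within its ellipsoid while staying nearly feasible.

**Lemma 5** *There is a constant $c_1\ge R(R+2)$ with the following property. For each $y\in A_t(\chi)$, the ellipsoid centred at $y/t$ has a closed half $E(y)$ such that, for $u\in E(y)$, the point $\tilde y=u/p(u)$ satisfies*
$$\operatorname{dist}_{\Omega^*}(\tilde y/t,y/t)\le\kappa/4,\qquad p_\chi(\tilde y)\ge1-c_1t.$$

*Proof* Passing from $u$ to $\tilde y/t$ multiplies all slacks by $1/(tp(u))$. So the distance is at most $3\kappa'=\kappa/4$.

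Let $s=y_n$ and $b=\nabla\Lambda_{\Omega^*}(y/t)\in\Omega^*$. Let $E(y)$ be the half on which $(d-sb)(u-y/t)\ge0$. Lemma 3 gives $p(u)-bu\le c$ on the ellipsoid. Hence, on $E(y)$,
$$u_n-sp(u)\ge(d-sb)u-c\ge(d-sb)y/t-c\ge-c,$$
and so $\tilde y_n\ge s-ct$.

Choose $w\in C_\chi^*$ with $wy=p_\chi(y)$. Since $y\in A_t(\chi)$, the point $w/(1+t)$ belongs to $D(s)^*=\operatorname{conv}(\Omega^*\cup\{d/s\})$. Write
$$w=(1+t)\big(\nu a+(1-\nu)d/s\big),\qquad a\in\Omega^*,\quad\nu\in[0,1].$$
From $wy\ge1-t$ we get $\nu(1-ay)\le2t$. The bound on the distance gives $t+1-a\tilde y\le2(t+1-ay)$, so $\nu(1-a\tilde y)\le6t$. Together with $\tilde y_n\ge s-ct$, this gives $p_\chi(\tilde y)\ge w\tilde y\ge1-ct$. □

We distinguish two kinds of cells $E(y)$. Those that consist entirely of nearly optimal directions will be counted by
$$J_t(\chi)=\int_{\Gamma_t}\mathbf 1\big[u/p(u)\in A_{c_1t}(\chi)\big]\sqrt{\det H_{\Omega^*}(u)}\,\mathrm du.$$

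**Lemma 6** *For each fixed $\lambda$, the mean of $J_t(\chi)$ over $\xi\in\sigma B$ is at most $c\sqrt t\,\sigma^{-n/2}$.*

*Proof* For $u\in\Gamma_t$, let $P(u)$ be the volume of the set of $\xi\in\sigma B$ with $u/p(u)\in A_{c_1t}(\chi)$. Put $P=0$ outside $\Gamma_t$. Then $P(u)=0$ unless the height $s$ of $u/p(u)$ lies in $[s_0,s_1]$. For such $u$ we have $1/(ct)\le|u'|\le c/t$ and
$$u_n=\frac{s}{h-s}\,p_{K_s}(u').$$
For fixed $u'$, the two monotonicity properties of $K_s$ show that this function of $s$ is nondecreasing and $(c/t)$-Lipschitz. We may thus use $(u',s)$ as variables, at the cost of a factor $c/t$.

Let $U_s=\{\xi\in\sigma B\mid g_s(\xi)\le\lambda+Rc_1t\}$. By (9) and (10), every $\xi$ counted in $P(u)$ lies in $U_s$ and satisfies $u'(\tilde\xi-\xi)\le c$ for all $\tilde\xi\in U_s$. So $P(u)=0$ if $U_s$ has empty interior, and $P(u)\le cV_{U_s}(u')$ otherwise.

By Lemma 3(i) and (iii), $\int P^2\,\mathrm du'\le ct\sigma^{m-1}$ for each $s$. Hence $\int P^2\,\mathrm du\le c\sigma^{m-1}$. By the Cauchy–Schwarz inequality, the mean of $J_t$ is at most
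$$c\sigma^{-m}\Big(\int P^2\Big)^{1/2}\Big(\int_{\Gamma_t}\det H_{\Omega^*}\Big)^{1/2}\le c\sqrt t\,\sigma^{-(m+1)/2}.\qquad\square$$

### 5.3 Sweeping the slices

The other cells will be shown to meet a common slice. To treat all scales together, fix $\mu$ with $|\mu|\le(R+1)\sigma$, and at scale $t$ take $\lambda=\mu-Rt$. Write $\chi_t=(\xi,Rt-\mu)$.

Let $U=2\sigma B\subseteq\mathbb R^m$. Choose heights $s_0=s^0<\dots<s^K=s_1$ so close together that the functions
$$\Psi_k=(g_{s^k}-\mu)_+/\delta$$
satisfy $0\le\Psi_{k+1}-\Psi_k\le1$ on $U$. By (2) and (3), $\Psi_0=0$ and $\Psi_K>2$ on $U$.

Let $\operatorname{sl}_k,V_k,\Lambda_k,H_k$ be the objects of Sect. 5.1 for $\Psi_k$ on $U$. Put $L_k=K_{s^k}^*$, which decreases with $k$, and $G_k=H_k+H_{L_k}$. For a large constant $c_2$, define
$$Y_k=\{u\in\mathbb R^m\mid1/(c_2\sigma)\le|u|\le c_2/\delta,\ \ \Psi_k\le12(1+\operatorname{sl}_k(u,\cdot))\text{ on }U\},$$
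$$Z_k(\xi)=\int_{Y_k}\mathbf 1[\operatorname{sl}_k(u,\xi)\le7]\sqrt{\det G_k(u)}\,\mathrm du.$$

**Lemma 7** *If $\xi\in\sigma B$ and $0<\Psi_k(\xi)\le2$, then*
$$\sum_{t\in\mathcal T,\,t\le\sigma}N_t(\chi_t)\le c\sum_{t\in\mathcal T,\,t\le\sigma}J_t(\chi_t)+cZ_k(\xi).$$

*Proof* Fix $t$ and a pairwise $t$-separated subset of $A_t(\chi_t)$, and let $s=s^k$. Since $g_s(\xi)\le\mu+2\delta\le\lambda+(R+2)t$, (9) gives $p_{\chi_t}\le1+c_1t$ on $D(s)$. Each point $y$ of the subset satisfies $g_{y_n}(\xi)\le\mu<g_s(\xi)$, so $y_n<s$.

Suppose that $u/p(u)$ has height at most $s$ for all $u\in E(y)$. By Lemma 5, all these points lie in $A_{c_1t}(\chi_t)$. The sets $E(y)$ are disjoint, so there are at most $cJ_t(\chi_t)$ points $y$ of this kind.

For each other $y$, continuity gives $u\in E(y)$ such that $\tilde y=u/p(u)$ has height exactly $s$. Put $c_3=R(c_1+1)$ and
$$\hat u=\tilde y'/(c_3st)\in\mathbb R^m,$$
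so that $1/(ct)\le|\hat u|\le c/t$.

These vectors are separated with respect to $L_k$. Indeed, for $a\in\Omega^*$ we have $1-s/h\le1-a_ns\le c$, and $\hat a=(h-s)a'/(1-a_ns)$ belongs to $L_k$. Moreover
$$\operatorname{sl}_{L_k}(\hat u,\hat a)=\frac{h-s}{c_3s(1-a_ns)}\,\operatorname{sl}_{\Omega^*}(\tilde y/t,a).$$
The factor lies in $[1/c,c]$ and is the same for all the points. By Lemma 5, the vectors $\tilde y/t$ have mutual distances at least $\kappa/2$. Hence the vectors $\hat u$ have mutual distances $\operatorname{dist}_{L_k}$ at least some constant $\kappa''\in(0,1]$.

Next, Lemma 5 and (10) give $g_s(\tilde\xi)\ge\mu-c_3t+c_3t\,\hat u(\tilde\xi-\xi)$. Since $c_3t\ge2\delta$,
$$\hat u(\tilde\xi-\xi)\le1+\Psi_k(\tilde\xi)/2\qquad(\tilde\xi\in U).$$
With $\Psi_k(\xi)\le2$, this implies $\operatorname{sl}_k(\hat u,\xi)\le3$ and $\operatorname{sl}_k(\hat u,\tilde\xi)\ge\Psi_k(\tilde\xi)/2-3$. In particular $\Psi_k\le6(1+\operatorname{sl}_k(\hat u,\cdot))$.

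Around each $\hat u$ take the ellipsoid defined by $G_k(\hat u)$, with the radius that Lemma 3(ii) gives for $\kappa''/3$. It is contained in the corresponding ellipsoids of both $H_k$ and $H_{L_k}$.

The inclusion for $H_{L_k}$ shows that these ellipsoids are disjoint and lie in an annulus $1/(ct)\le|u|\le c/t$. The inclusion for $H_k$ shows that $1+\operatorname{sl}_k$ changes on them by a factor less than $2$. So they lie in $Y_k\cap\{\operatorname{sl}_k(\cdot,\xi)\le7\}$ when $c_2$ is large enough.

Each ellipsoid contributes at least $1/c$ to the integral $Z_k(\xi)$. Since $t$ runs over powers of two, the annuli have bounded overlap, and the claim follows. □

We average this inequality over $k$, with weights $\omega_k=1-e^{\Psi_k-\Psi_{k+1}}$.

**Lemma 8** $\displaystyle\int_{\sigma B}\sum_{k<K}\omega_k(\xi)Z_k(\xi)\,\mathrm d\xi\le c\,\sigma^{(m+1)/2}\ell.$

*Proof* Let $\Delta_k(u)$ be the mean of $\omega_k$ under the density $e^{-\operatorname{sl}_k(u,\cdot)}/V_k(u)$. Then
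$$0\le\Delta_k=1-e^{\Lambda_{k+1}-\Lambda_k}\le\min\{1,\Lambda_k-\Lambda_{k+1}\}.$$
By Lemma 3(i),
$$\int_{\sigma B}\omega_k(\xi)\,\mathbf 1[\operatorname{sl}_k(u,\xi)\le7]\,\mathrm d\xi\le e^7V_k(u)\Delta_k(u)\le c\sqrt{\det H_k(u)}\,\Delta_k(u).$$
By Fubini's theorem and the Cauchy–Schwarz inequality, the quantity to be estimated is at most $c\sqrt{I_1I_2}$, where
$$I_1=\sum_k\int_{Y_k}\Delta_k\det H_k\,\mathrm du,\qquad I_2=\sum_k\int_{Y_k}\Delta_k\det G_k\,\mathrm du.$$

*Estimate of $I_1$.* Let $u\in Y_k$. By the definition of $Y_k$ and Lemma 3(i), both $\operatorname{sl}_k(u,X)$ and $\Psi_k(X)$ have second moments at most $c$. The slack is $(c/\delta)$-Lipschitz and vanishes somewhere in $U$, so $\delta^m/c\le V_k(u)\le c\sigma^m$. By (7), $u\nabla\Lambda_k-\Lambda_k$ lies in a fixed interval of length $c\ell$. Since $|\nabla\Lambda_k|\le2\sigma$, Lemma 4 gives $I_1\le c\sigma^m\ell$.

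*Estimate of $I_2$.* Introduce the convex $C^2$ function $\psi(u)=\sigma|u|-\log(1+\sigma|u|)$, and put
$$F_k=\sigma\Lambda_{L_k}+\Lambda_k+\psi.$$
Since the sets $L_k$ decrease, $F_k-F_{k+1}\ge\Lambda_k-\Lambda_{k+1}\ge\Delta_k$. Also $|\nabla F_k|\le c\sigma$.

On $Y_k$ we have $\delta^m/c\le V_{L_k}\le c$. By (7), the term $\sigma\Lambda_{L_k}$ contributes to $u\nabla F_k-F_k$ at most $c\sigma\log(1/\delta)\le c\ell$ in absolute value. With $r=\sigma|u|$, the term $\psi$ contributes $\log(1+r)-r/(1+r)\in[0,c\ell]$. Lemma 4 therefore gives
$$\sum_k\int_{Y_k}\Delta_k\det\nabla^2F_k\,\mathrm du\le c\sigma^m\ell.\tag{11}$$

It remains to compare the determinants on $Y_k$. We have $\nabla^2F_k\succeq\sigma G_k+\nabla^2\psi$ and $u^\top\nabla^2\psi(u)\,u=r^2/(1+r)^2\ge1/c$.

On the other hand, $u^\top H_k(u)u$ is the variance of $uX$, which differs from $\Psi_k(X)-\operatorname{sl}_k(u,X)$ by a constant. This variance is at most $c$. The same argument applies to $L_k$, so $u^\top G_k(u)u\le c$.

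The positive semidefinite matrix $(\sigma G_k)^{-1/2}\nabla^2\psi\,(\sigma G_k)^{-1/2}$ thus has an eigenvalue at least $1/(c\sigma)$. Hence
$$\det\nabla^2F_k\ge\sigma^{m-1}\det G_k/c.$$
By (11), $I_2\le c\sigma\ell$, and the lemma follows. □

### 5.4 Completion of the proofs

*Proof of Proposition 1* Finiteness and the scales $t>\sigma$ are covered by (8). Fix $\mu$ and $\xi\in\sigma B$. The sequence $\Psi_k(\xi)$ rises from $0$ to more than $2$ in steps of at most $1$, and $\omega_k\ge(\Psi_{k+1}-\Psi_k)/2$. So the weights of the indices with $0<\Psi_k(\xi)\le2$ sum to at least $1/2$.

Average Lemma 7 with these weights, and then over $\xi$. By Lemmas 6 and 8, the mean over $\xi$ of $\sum_{t\le\sigma}N_t(\chi_t)$ is at most
$$c\sum_{t\in\mathcal T,\,t\le\sigma}\sqrt t\,\sigma^{-n/2}+c\sigma^{-m}\sigma^{(m+1)/2}\ell\le c\big(\sigma^{-(n-1)/2}+\sigma^{-(n-2)/2}\ell\big).$$
As $\mu$ ranges over $|\mu|\le(R+1)\sigma$, the number $\lambda=\mu-Rt$ covers $[-\sigma,\sigma]$ for each $t\le\sigma$. Integrating in $\mu$ and dividing by $2\sigma$ completes the proof. □

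*Proof of Theorem 1* By Lemma 2 and (8), the algorithm stops for every $\chi$. At that point $p_\chi\le1+\delta$ on $D(\gamma)$. By (4), $\gamma$ is finite, so it is a feasible value and $\gamma\le\phi_\chi(\delta)$. Lemma 1 gives the error bound. It also gives
$$\sum_{t\in\mathcal T}\Big(1+\frac{\mathbb E[\phi_\chi(t)-\gamma_\chi]}{t}\Big)\le c\sum_{t\in\mathcal T}\min\{1/\sigma,1/t\}\le c\ell/\sigma.$$
Adding Proposition 1 bounds $\mathbb EW(\chi,\delta)$ as claimed. □

**Corollary 1** *Under the assumptions of Theorem 1, for almost every $\chi\in\sigma B$, every admissible algorithm stops after $O(\log(1/\delta)(\log\log(1/\delta))^2)$ calls with error $O(\delta)$ as $\delta\downarrow0$. The implied constants depend on the perturbed instance.*

*Proof* The function $W(\chi,\delta)$ is nonincreasing in $\delta$. For $\delta_j=\exp(-2^j)$, Markov's inequality gives $\mathbb P[W(\chi,\delta_j)>j^22^j]=O(j^{-2})$. Apply the Borel–Cantelli lemma and Lemma 1. □

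## 6 A matching lower bound

When an outer approximation algorithm stops, the last set passed to the oracle lies between $D(\gamma_\chi)$ and $\{p_\chi\le1+\delta\}$. We show that a polyhedron in this position may need as many inequalities as Theorem 1 allows.

**Theorem 2** *Let $n\ge3$ and $0<\delta\le\sigma\le\sigma_0$. There is an instance, depending on $\sigma$ and satisfying (1)–(3) for every $R\ge16$, with the following property. For every $\chi\in\sigma B$, each polyhedron $P$ with $D(\gamma_\chi)\subseteq P\subseteq\{p_\chi\le1+\delta\}$ needs at least*
$$\big(\sigma^{-(n-1)/2}+\sigma^{-(n-2)/2}\ell\big)/c$$
*inequalities. Here $c$ and $\sigma_0$ depend only on $n$.*

*Proof* Take $C=B$, $d=(0,\dots,0,1)$, $r=1-2\sigma$ and
$$\Omega=\operatorname{conv}(rB\cup\{2rd\})\cap\{x\mid|x'|\le1/4+3x_n\}.$$
Then $B/16\subseteq\Omega\subseteq2B$, $D(1/16)\subseteq B/2$ and $2rd\in\Omega$, which gives (1)–(3).

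We have $D(r/2)\subseteq rB$, and $p_\chi<1$ on $rB$, so $\gamma_\chi>r/2$. The slice at height $3/4$ is a ball of radius $(2r-3/4)/\sqrt3$, and its rim is feasible for small $\sigma$. So $\gamma_\chi\le3/4$.

Two points outside $P$ whose midpoint lies in $D(\gamma_\chi)$ cannot violate the same inequality. We construct two families of points with this property.

*First family.* Take unit vectors $u$ with $1/3\le u_n\le2/5$ and mutual distances at least $7\sqrt\sigma$. There is such a set of size at least $\sigma^{-(n-1)/2}/c$. The points $(1+3\sigma)u$ satisfy $p_\chi>1+\delta$. Their midpoints have norm at most $r$ and height in $[1/4,r/2]$, so they lie in $D(\gamma_\chi)$.

*Second family.* The slice at height $s=\gamma_\chi$ is a ball, of radius $r_s$ say, on which the maximum of $p_\chi$ equals $1$. Since $s\le3/4$, we have $1/2\le r_s\le2$. The maximum is attained at $(r_s\omega_0,s)$, where $\omega_0$ is a unit vector with $\chi'=|\chi'|\omega_0$. For unit vectors $\omega\in\mathbb R^{n-1}$,
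$$p_\chi(r_s\omega,s)=1-r_s|\chi'|(1-\omega\omega_0)\ge1-\sigma|\omega-\omega_0|^2.$$
Put $\tau(\omega)=c_4(\sigma|\omega-\omega_0|^2+\delta)$. For a large constant $c_4$, the point $((1+\tau(\omega))r_s\omega,s)$ satisfies $p_\chi>1+\delta$, so it lies outside $P$. For small $\sigma$ we have $\tau\le1$. The identity
$$|(1+\tau)\omega+(1+\tilde\tau)\tilde\omega|^2=(2+\tau+\tilde\tau)^2-(1+\tau)(1+\tilde\tau)|\omega-\tilde\omega|^2$$
shows that the midpoint of two such points lies in the slice whenever $|\omega-\tilde\omega|^2\ge6(\tau+\tilde\tau)$.

Consider the radii $\rho=8^{-j}$, $j\ge1$, with $\rho\ge\sqrt{\delta/\sigma}/8$. There are at least $\ell/c$ of them. On the spherical annulus $\rho\le|\omega-\omega_0|\le2\rho$ we have $\tau\le c\sigma\rho^2$. This annulus has dimension $n-2$, so it contains at least $\sigma^{-(n-2)/2}/c$ vectors that satisfy the midpoint condition pairwise.

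Vectors in different annuli are at distance at least $3\rho/4$, where $\rho$ is the larger radius. They satisfy the condition too when $\sigma$ is small. The second family thus has at least $\sigma^{-(n-2)/2}\ell/c$ points. The larger of the two families gives the claim. □

An admissible algorithm adds at most three inequalities to the first set per call. Started from a cube, it therefore needs this many calls, up to a constant factor. For $n\ge4$, the worst expected number of calls over the instances satisfying (1)–(3), with $R$ fixed and large enough, is thus
$$\Theta\big(\sigma^{-(n-1)/2}+\sigma^{-(n-2)/2}\log(\sigma/\delta)\big).$$

## 7 Comparisons and conclusions

The results of [2] give finite termination, with an error bound under regularity and Lipschitz assumptions. For compact data and a randomly perturbed constraint, the present paper adds the following:

- The regularity and Lipschitz assumptions are not needed, and the expected error is $O(\delta/\sigma)$.
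- The expected number of calls is logarithmic in $1/\delta$, with no smoothness or nondegeneracy of the data and with any fixed relative accuracy of the oracle. The bounds in [13,14], which concern unperturbed problems, are polynomial.
- For $n\ge4$ the bound is optimal jointly in $\sigma$ and $\delta$, among all methods that end with a polyhedral outer approximation as certificate and add a bounded number of inequalities per call.

The results have limits. The guarantees concern $(\mathrm{CDC}_\chi)$, whose constraint function differs from the original one by at most $R\sigma$ on $\Omega$. We count oracle calls, not the work inside the oracle, and we have not tracked the dependence of the constants on $n$.

Two cases remain open. For $n=3$ the upper bound is $O(\ell/\sigma)$, while the lower bound has order $1/\sigma+\ell/\sqrt\sigma$; the gap comes only from the calls that improve the current value. When the polar set is also approximated, we have proved the bound for Algorithm 1 but not for the six original algorithms.

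## References

1. Arya, S., da Fonseca, G.D., Mount, D.M.: Economical convex coverings and applications. arXiv:2303.08349 (2023)
2. Bigi, G., Frangioni, A., Zhang, Q.: Outer approximation algorithms for canonical DC problems. J. Global Optim. **46**, 163–189 (2010)
3. Bigi, G., Frangioni, A., Zhang, Q.: Approximate optimality conditions and stopping criteria in canonical DC programming. Optim. Methods Softw. **25**, 19–27 (2010)
4. Bigi, G., Frangioni, A., Zhang, Q.: Beyond canonical DC-optimization: the single reverse polar problem. J. Optim. Theory Appl. **155**, 430–452 (2012)
5. Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587 (2014)
6. Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026)
7. Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Global Optim. **5**, 253–265 (1994)
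8. Dym, N., Kovalsky, S.Z.: Linearly converging quasi branch and bound algorithms for global rigid registration. arXiv:1904.02204 (2019)
9. Kelner, J.A., Nikolova, E.: On the hardness and smoothed complexity of quasi-concave minimization. In: Proceedings of the 48th IEEE Symposium on Foundations of Computer Science (2007)
10. Kim, A.K.H., Samworth, R.J.: Global rates of convergence in log-concave density estimation. Ann. Statist. **44**, 2756–2779 (2016)
11. Klartag, B.: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. **16**, 1274–1290 (2006)
12. Naszódi, M., Nazarov, F., Ryabogin, D.: Fine approximation of convex bodies by polytopes. arXiv:1705.01867 (2017)
13. Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)
14. Pirani, F.M., Ulus, F.: Global solution algorithms for DC programming via polyhedral approximations of convex functions. J. Global Optim. **93**, 335–357 (2025). Preprint version: arXiv:2309.05487
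15. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
16. Tuy, H.: Convex programs with an additional reverse convex constraint. J. Optim. Theory Appl. **52**, 463–486 (1987)
17. Tuy, H.: Canonical DC programming problem: outer approximation methods revisited. Oper. Res. Lett. **18**, 99–106 (1995)
18. Zhang, Q.: A new necessary and sufficient global optimality condition for canonical DC problems. J. Global Optim. **55**, 559–577 (2013)
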